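# Sharp Saturation of Penalized Likelihood in Normal Deconvolution, and How the Functional EM Algorithm Can Outperform Its Own Fixed Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Levine and Zhu estimate a mixing density by penalizing the squared second derivative of its logarithm, and they compute the estimate by a functional EM algorithm. We determine how accurate this method can be when the components are normal with known variance and the true log-density is infinitely differentiable on a known compact interval.

Suppose that the second derivative of the log-density is nonzero at an endpoint. Then, with probability tending to one, every fixed point of the algorithm, for every smoothing parameter $\lambda>0$, has integrated squared error at least $c(\log\log n/\log n)^7$. This order is attained. The exponent becomes 11 if the second derivative vanishes at both endpoints but the third does not.

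The iterates escape this limit. For $\lambda=n^{-\gamma}$ with $0<\gamma\le1$, the algorithm with a uniform start and exact M-steps passes through estimates whose error is smaller than every fixed power of $1/\log n$. In the two cases above it therefore outperforms all of its fixed points. It also needs more than $\lambda^{-1}/(\log n)^{52}$ iterations to settle near any of them.

**Key words:** Mixing density; Penalized likelihood; Functional EM algorithm; Natural boundary conditions; Saturation; Early stopping.

## 1 Introduction

Let $y_1,\dots,y_n$ be a random sample from the density $h_0=Kg_0$, where

$$Kg(y)=\int_{-1}^1 f(y|x)g(x)\,dx,\qquad f(y|x)=\varphi_\sigma(y-x), \tag{1.1}$$

and $\varphi_\sigma$ is the $N(0,\sigma^2)$ density with $\sigma>0$ known. Any known compact support can be brought to $[-1,1]$ by rescaling.

Liu, Levine and Zhu (2007), hereafter LLZ, proposed a nonparametric maximum penalized likelihood estimate (NPMPLE) of $g_0$ and a functional EM (FEM) algorithm for computing it. They gave conditions for the estimate to exist, proved that the algorithm is monotone, and assessed accuracy by simulation with an oracle smoothing parameter. We ask what the best choice of that parameter can achieve, and whether the algorithm should be run to convergence.

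### 1.1 Existing results on accuracy and saturation

Madrid-Padilla, Polson and Scott (2018) proved $L_1$ consistency, without a rate, for sieve estimates with penalties on the log-density. Kent and Ruppert (2023) obtained rates for a penalized least squares estimate on the whole line. Meister (2007) showed that compact support changes the scale of normal deconvolution to powers of $\log\log n/\log n$. Polynomial series estimates of mixing densities were also studied by Rebafka and Roueff (2010).

A regularization method *saturates* if further smoothness of the target stops improving its rate. For linear problems it is classical that Tikhonov regularization saturates while stopped Landweber iteration does not (Engl, Hanke and Neubauer, 1996). The closest predecessor of our lower bound is Rice and Rosenblatt (1983). They showed that violated boundary conditions dominate the bias of cubic smoothing splines and of a regularized linear deconvolution estimate. The idea that these conditions limit the rate is theirs.

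Early stopping of the unpenalized EM algorithm was advocated by Vardi, Shepp and Kaufman (1985) and by Laird and Louis (1991). Its Kullback–Leibler monotonicity goes back to Csiszár and Tusnády (1984) and Vardi et al. (1985). Resmerita, Engl and Iusem (2007) studied it as a regularization method.

### 1.2 Limits of the penalized likelihood method

A bias calculation does not settle our question. The penalized likelihood need not be concave, and the algorithm may end at any stationary point. Moreover, an oracle may choose $\lambda$ after seeing the data, so that noise cancels bias. Our lower bound holds on a single event for all $\lambda$ and all stationary points, and we prove that its order is sharp. We then follow the nonlinear FEM iteration from the uniform density and show that it beats this bound for a long time.

We know of no earlier sharp rate for the NPMPLE of a normal mixing density, and of no earlier lower bound on the number of FEM iterations.

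### 1.3 Organization of the paper

Section 2 gives the exact rate of the NPMPLE. Section 3 treats the iterates. Section 4 applies the results to the examples of LLZ, and Section 5 concludes. All proofs are in the appendix.

## 2 Exact Rate of the Penalized Likelihood Estimate

Throughout we assume model (1.1) and

**(A)** $\eta_0=\log g_0\in C^\infty[-1,1]$.

Let $\|\cdot\|$ be the norm of $L_2[-1,1]$ and let $\mathcal H=W^{2,2}[-1,1]$. For a density $g=e^\eta$ with $\eta\in\mathcal H$, put

$$l(g)=\frac1n\sum_{i=1}^n\log Kg(y_i),\qquad J(\eta)=\|\eta''\|^2,\qquad l_p(\eta)=l(g)-\lambda J(\eta).$$

An NPMPLE is a density that maximizes $l_p$. Define

$$u_g(x)=\frac1n\sum_{i=1}^n\frac{f(y_i|x)}{Kg(y_i)}-1.$$

One FEM iteration replaces $g$ by $e^\eta$, where $\eta\in\mathcal H$ maximizes

$$\int \eta\,g(1+u_g)-\int e^\eta-\lambda J(\eta). \tag{2.1}$$

This maximizer exists, is unique and satisfies $\int e^\eta=1$, and the iteration never decreases $l_p$ (LLZ, Theorem 2 and Propositions 1 and 2). A density $g=e^\eta$ is a *fixed point* exactly when

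$$2\lambda\int\eta''v''=\int g\,u_g\,v\qquad\text{for all }v\in\mathcal H. \tag{2.2}$$

Equivalently, $2\lambda\eta^{(4)}=gu_g$ and

$$\eta''(\pm1)=\eta'''(\pm1)=0. \tag{2.3}$$

All local maxima and saddle points of $l_p$ are fixed points.

Write $\ell=\log n/\log\log n$. The rate depends on how $\eta_0$ violates (2.3), through the exponent

$$\nu=\begin{cases}7,&\text{if }\eta_0''(1)\ne0\text{ or }\eta_0''(-1)\neq0,\\ 11,&\text{if }\eta_0''(\pm1)=0,\text{ and }\eta_0'''(1)\ne0\text{ or }\eta_0'''(-1)\ne0,\\ \infty,&\text{if }\eta_0\text{ satisfies (2.3)}.\end{cases}$$

Constants may depend on $g_0$, $\sigma$ and the fixed exponents in each statement.

**Theorem 1.** *Suppose $\nu<\infty$. There is $c>0$ such that, with probability tending to one,*

$$\|g-g_0\|^2\ge c\,\ell^{-\nu}$$

*simultaneously for all $\lambda>0$ and all fixed points $g$.*

**Theorem 2.** *Let $\lambda=n^{-\gamma}$ with $0<\gamma<1$. If $\nu<\infty$, there is $C$ such that, with probability tending to one, an NPMPLE exists and every NPMPLE $\hat g$ satisfies*

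$$\|\hat g-g_0\|^2\le C\ell^{-\nu}.$$

*If $\nu=\infty$, the same holds with any fixed finite exponent in place of $\nu$.*

Thus, when $\nu<\infty$, the oracle error has exact order $\ell^{-\nu}$. No rule for selecting $\lambda$, and no rule for selecting among stationary points, improves on $\lambda=n^{-1/2}$ by more than a constant factor.

## 3 Iterates of the Functional EM Algorithm

Let $g^{(t)}=\exp\eta^{(t)}$ be the result of $t$ exact iterations (2.1), starting from $g^{(0)}\equiv1/2$. Every iterate satisfies (2.3). Nevertheless, the iterates do not saturate at a finite exponent.

**Theorem 3.** *For each $A>0$ there is $C$ such that, with probability tending to one,*

$$\|g^{(t)}-g_0\|^2\le C(\log t)^{-A}$$

*simultaneously for all $\lambda>0$ and all integers $t$ with*

$$2\le t\le \frac{\min(n,\lambda^{-1})}{(\log n)^{2A+28}}.$$

The theorem does not require $g_0$ to be close to the starting density.

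**Corollary 1.** *Suppose $\nu<\infty$, and run the algorithm with $\lambda=n^{-\gamma}$, $0<\gamma\le1$. Fix $A>0$. With probability tending to one, the following hold for every fixed point $\hat g$ belonging to any smoothing parameter.*

*(a) At $t=\lfloor n^{\gamma/2}\rfloor$, we have $\|g^{(t)}-g_0\|\le(\log n)^{-A}\|\hat g-g_0\|$.*

*(b) If $t_0$ is an integer such that $\|g^{(t)}-\hat g\|\le\frac12\|\hat g-g_0\|$ for all $t\ge t_0$, then $t_0>\lambda^{-1}(\log n)^{-52}$.*

Part (b) uses a weak notion of convergence: the optimization error need only stay below half the statistical error.

## 4 Examples

LLZ simulate six mixing densities on $[0,1]$. Five of them have a nonzero second logarithmic derivative at the left endpoint.

| Density, up to normalization | $(\log g)''(0)$ |
|---|---|
| $1+20x(1-x)^3$ | $-520$ |
| their two-component normal mixture | about $-100$ |
| their three-component normal mixture | about $-100$ |
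| $\exp(x^2-1.2x)$ | $2$ |
| $\exp(x^4-1.2x)-0.5$ | $-2.88$ |

All five are entire functions. Yet under normal noise the oracle NPMPLE has error of exact order $(\log\log n/\log n)^7$ for each, and Corollary 1 applies. The remaining density is log-linear and has $\nu=\infty$. An example with $\nu=11$ is $g_0\propto\exp(x^4-6x^2)$ on $[-1,1]$.

These statements are asymptotic for fixed $\sigma$. They do not contradict the finite-sample comparisons of LLZ.

## 5 Concluding Remarks

For smooth positive mixing densities and normal noise, the boundary conditions of the M-step decide whether the NPMPLE saturates at a power of $\ell$. When it does, the algorithm visits much better estimates than the one it is designed to compute.

We have not optimized the logarithmic factors in Section 3, and we do not prove a matching upper bound on the number of iterations. Other component densities and data-driven stopping rules are not covered.

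## Appendix

Let $P$ and $P_n$ denote the true and empirical distributions of the observations. Put

$$r_\psi=K\psi/h_0,\qquad \langle\psi,\tilde\psi\rangle_*=P(r_\psi r_{\tilde\psi}),\qquad \chi(\psi)=\langle\psi,\psi\rangle_*^{1/2},\qquad \kappa=\ell/\sqrt n.$$

Let $\Pi_k$ be the polynomials of degree at most $k$, with $\Pi_k=\{0\}$ for $k<0$. Let $d_k(v)$ be the $L_2$ distance from $v$ to $\Pi_k$. The Legendre polynomials are $L_k$, with $L_k(1)=1$, and their orthonormal versions are $p_k=(k+\frac12)^{1/2}L_k$.

**Standard inequalities.** We use Jackson's approximation theorems and the Markov–Nikolskii inequalities (DeVore and Lorentz, 1993):

$$\|q\|_\infty\le Ck\|q\|,\qquad \|q''\|\le Ck^4\|q\|,\qquad \|q\|_{C^2}\le Ck^6\|q\|_1\qquad(q\in\Pi_k,\ k\ge1). \tag{a-1}$$

Put $\mathcal N(v,w)=\|v\|_\infty\|w\|_{\mathcal H}+\|w\|_\infty\|v\|_{\mathcal H}$. The Gagliardo–Nirenberg inequalities give

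$$\|v\|_\infty\le C\|v\|^{3/4}\|v\|_{\mathcal H}^{1/4},\qquad \|vw\|_{\mathcal H}\le C\mathcal N(v,w),\qquad \|\Psi(v)\|_{\mathcal H}\le C\|v\|_\infty\|v\|_{\mathcal H}. \tag{a-2}$$

In the last inequality, $\|v\|_\infty\le1/2$ and $\Psi$ is smooth on $[-\frac12,\frac12]$ with $\Psi(0)=\Psi'(0)=0$.

If the set $\{|v|>b\}$ has measure at most $h/2$, where $h\le1$, then

$$\|v\|_\infty\le C(b+h^{3/2}\|v''\|),\qquad \|v\|_\infty\le C(b+h^3\|v^{(4)}\|_1). \tag{a-3}$$

To see this, compare $v$ with its linear or cubic Taylor polynomial on any interval of length $h$. By the Remez inequality, a bound for that polynomial on half the interval extends, up to a constant, to the whole interval.

**A seminorm.** For fixed $\alpha\ge4$, define

$$[v]_m=\sup_{j\ge0}(1+j)^{-\alpha}d_{m-j}(v).$$

For the Chebyshev polynomial $T_i$ we have $d_k(T_iv)\le d_{k-i}(v)$, so $[T_iv]_m\le(1+i)^\alpha[v]_m$. Chebyshev expansion and Jackson's theorem then give, uniformly for $a$ in a bounded subset of $C^\infty[-1,1]$,

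$$[av]_m\le C[v]_m,\qquad [a]_m\le Cm^{-\alpha}. \tag{a-4}$$

The first lemma locates the polynomial degree at which the data stop being informative.

**Lemma 1.** *There are numbers $s_m>0$ and real functions $G_m\to1$ in $C^\infty[-1,1]$ with the following properties for large $m$.*

*(i) $s_{m+1}/s_m\asymp m^{-1/2}$ and $\log(1/s_m)\sim\frac12m\log m$.*

*(ii) For fixed $j\geq0$, if $G_m\psi\perp\Pi_{m+j-1}$, then $\chi(\psi)\le C_js_mm^{-j/2}\|\psi\|$.*

*(iii) $|\int\psi v|\le C\{\|\psi\|+\chi(\psi)/s_m\}[v]_m$ and $\|\psi\|\le C\{m^{-2}\|\psi\|_{\mathcal H}+\chi(\psi)/s_m\}$.*

*(iv) The singular values $\tau_0\ge\tau_1\ge\cdots$ of $\psi\mapsto r_\psi$, from $L_2[-1,1]$ to $L_2(P)$, satisfy $\tau_m\asymp s_m$.*

*Proof.* For each $x$, the map $\omega\mapsto v(z)=\int\omega(y)\varphi_\sigma(y-z)dy$ is unitary from $L_2(f(y|x)dy)$ onto the entire functions that are square integrable against $(\pi\sigma^2)^{-1}e^{-|z-x|^2/\sigma^2}$ (Bargmann, 1961). By uniqueness of Laplace transforms, the preimage of $v$ does not depend on $x$. Integrating over $g_0(x)dx$ and using duality gives

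$$\chi(\psi)=\sup\Big\{\Big|\int_{-1}^1\psi v\Big|:\ v\text{ entire},\ \|v\|_\Omega^2:=\int_{\mathbb C}|v|^2\Omega\le1\Big\}. \tag{a-5}$$

Here $\Omega$ is a probability density on $\mathbb C$, and

$$\Omega(z)\asymp \exp\{-|z|^2/\sigma^2+2\Lambda(\operatorname{Re}z)\},\qquad \Lambda(t)=\tfrac12\log\int_{-1}^1e^{2tx/\sigma^2}dx.$$

The function $\Lambda$ is even, smooth and Lipschitz with constant $\sigma^{-2}$.

Let $R=\sigma\sqrt m$. Let $F$ be analytic in $|z|<R$ and continuous up to the boundary, with $\operatorname{Re}F(z)=\Lambda(\operatorname{Re}z)$ on $|z|=R$ and with $\beta=F(0)$ real. Set

$$G=G_m=e^{\beta-F}=\sum_j\gamma_jz^j,\qquad s_m=R^{-1/2}e^{m/2-\beta}(2R)^{-m}.$$

Since $\beta$ is the mean of $\Lambda(R\cos\phi)$, it is $O(R)$, and it changes by $o(1)$ from $m$ to $m+1$. This proves (i).

The function $F$ is even, and its Taylor coefficients in $z/R$ are real and $O(R)$. Hence $G=1+O(1/R)$ on $|z|\le3$.

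*Proof of (ii).* Let $\|v\|_\Omega\le1$. The mean value inequality, applied to $w\mapsto v(w)e^{-\bar zw/\sigma^2}$, gives

$$|v(z)|^2\Omega(z)\le C\int_{|w-z|<1}|v|^2\Omega.$$

Integrating this along $|z|=R$ shows that the mean of $|v/G|^2$ on that circle is at most $CR^{-1}e^{m-2\beta}$. So the $k$th Taylor coefficient of $v/G$ is at most $Cs_m(2R)^mR^{-k}$ in modulus.

Monomials have nonnegative Chebyshev coefficients. The $k$th Chebyshev coefficient of $(1-x/R)^{-1}$ is $O((R+\sqrt{R^2-1})^{-k})$, and $(R+\sqrt{R^2-1})^m\asymp(2R)^m$. It follows that $v/G$ is uniformly within $Cs_mR^{-j}$ of $\Pi_{m+j-1}$ on $[-1,1]$. Now (a-5) gives (ii).

*Proof of (iii).* Define the entire function

$$E(z)=\sum_j\gamma_j\frac{m^j\,m!}{(m+j)!}z^j.$$

The extra factors are at most one. Cauchy's estimates therefore give $E=1+O(1/R)$ on $|z|\le2$ and $|E|\le e^{CR}$ on $|z|\le R/2$. Termwise integration, with $w=Re^{i\phi}$, gives

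$$z^mE(z)=\frac{m!}{m^m}\,\frac1{2\pi}\int_0^{2\pi}e^{z\bar w/\sigma^2}w^mG(w)\,d\phi.$$

Since $|G(w)|=e^{\beta-\Lambda(\operatorname{Re}w)}$, Stirling's formula yields

$$|z^mE(z)|\,\Omega(z)^{1/2}\le CR^{m+1}e^{\beta-m/2}\int_0^{2\pi} e^{(|z-w|-|z-w|^2/2)/\sigma^2}d\phi\le CR^me^{\beta-m/2}e^{-c(|z|-R)^2}.$$

Thus $\|z^mE\|_\Omega\le C2^{-m}/s_m$.

The leading coefficient of $p_k$ is $O(2^k)$ and its zeros are symmetric in $[-1,1]$, so $|p_k(z)|\le C2^k(1+|z|^2)^{k/2}$. Let $k\le m$. On $|z|\ge R/2$ this is at most $CR^{k-m}(2|z|)^m$. On $|z|\le R/2$ we have $|Ep_k|\le CR^ke^{CR}\le CR^{k-m}/s_m$, because $2e^{-1/2}>1$. Hence $\|Ep_k\|_\Omega\le CR^{k-m}/s_m$, and

$$\Big|\int\psi Ep_k\Big|\le CR^{k-m}\chi(\psi)/s_m,\qquad k\le m. \tag{a-6}$$

Expand $v/E$ in the $p_k$. By (a-4), its $k$th coefficient is at most $C(m-k+2)^\alpha[v]_m$ for $k\le m$, and its tail beyond degree $m$ has norm at most $C[v]_m$. With (a-6), this proves the first inequality in (iii).

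Inequality (a-6) also gives $\|E\psi\|\le d_m(E\psi)+C\chi(\psi)/s_m$. The second inequality in (iii) follows by Jackson's theorem.

*Proof of (iv).* The last bound gives $\chi(\psi)\ge cs_m\|\psi\|$ on the $(m+1)$-dimensional space $E^{-1}\Pi_m$. Part (ii) with $j=0$ gives $\chi(\psi)\le Cs_m\|\psi\|$ on a space of codimension $m$. Apply the minimax principle. □

The next lemma controls the sample uniformly over all mixing densities. It uses the Hermite expansion familiar from moment comparisons of normal mixtures (Wu and Yang, 2020); see Jia, Polyanskiy and Wu (2023) for related comparisons of population divergences.

In this lemma $\psi$ may be an integrable function, or a derivative of any order of a point mass in $[-1,1]$. Put $|\psi|_*=\sup_j2^{-j}|\int x^j\psi|$. For functions, $|\psi|_*\le\|\psi\|_1$.

**Lemma 2.** *We have $\chi(\psi)\le C|\psi|_*$. On an event $\mathcal E_n$ whose probability tends to one, the following hold for every such $\psi$ and every density $g$ on $[-1,1]$, with $\delta=g-g_0$:*

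$$|(P_n-P)r_\psi|\le\kappa\chi(\psi)+Cn^{-4}|\psi|_*, \tag{a-7}$$

$$\Big|\int u_g\psi-(P_n-P)r_\psi+\langle\delta,\psi\rangle_*\Big|\le C\{n^{-1/3}+\chi(\delta)^{1/2}\}\chi(\delta)\chi(\psi)+Cn^{-4}|\psi|_*, \tag{a-8}$$

$$l(g)-l(g_0)\le C\kappa^2-c\chi(\delta)^2, \tag{a-9}$$

$$1+u_g\ge c\ \text{ on }[-1,1],\qquad |u_g(z)|\le C\ \text{ for }|z|\le2. \tag{a-10}$$

*Moreover, there is a nonrandom unit singular function $\phi_n$ whose singular value $\tau$ lies in $[c(n\ell)^{-1/2},n^{-1/2}]$, and which satisfies $|(P_n-P)r_{\phi_n}|\ge\tau/(\ell\sqrt n)$ on $\mathcal E_n$.*

*Proof.* Let $H_j$ be the orthonormal Hermite polynomials for $\varphi_\sigma$, and put $b_j=H_j\varphi_\sigma/h_0$. Then $P(b_iH_j)=1_{\{i=j\}}$, and

$$r_\psi=\sum_j\mu_jb_j,\qquad \mu_j=\frac{\int x^j\psi}{\sigma^j\sqrt{j!}}=P(r_\psi H_j).$$

We have $c\le h_0/\varphi_\sigma\le e^{|y|/\sigma^2}$. Hypercontractivity states that $\|H_j\|_{L_p(\varphi_\sigma)}\le(p-1)^{j/2}$ for $p\geq2$ (Janson, 1997, Chapter 5). So $\|H_j\|_{L_2(P)}$ and $\|b_j\|_{L_8(P)}$ are at most $C^{j+1}$, and

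$$|\mu_j|\le C^{j+1}\min\{\chi(\psi),\,|\psi|_*/\sqrt{j!}\}. \tag{a-11}$$

This gives $\chi(\psi)\le C|\psi|_*$ and the envelope

$$|r_\psi|\le\chi(\psi)^{3/4}|\psi|_*^{1/4}\mathcal B,\qquad \mathcal B=\sum_jC^{j+1}(j!)^{-1/8}|b_j|\in L_8(P). \tag{a-12}$$

Truncate the series for $r_\psi$ at $d=\lceil12\ell\rceil$. The tail is bounded by $|\psi|_*\mathcal T$, where $\mathcal T$ does not depend on $\psi$ and $\|\mathcal T\|_{L_4(P)}\le n^{-5}$. On the span of $b_0,\dots,b_d$, biorthogonality gives $\|r\|_{L_4(P)}\le C^{d+1}\|r\|_{L_2(P)}$, and $C^{d+1}=n^{o(1)}$.

Choose an orthonormal basis of this span. By the inequalities of Chebyshev and Markov, the following hold with probability tending to one:

- its vector of centered empirical means has length at most $\kappa$;
- its empirical Gram matrix is within $n^{-1/3}$ of the identity in operator norm;
- $\|\mathcal T\|_{L_2(P_n)}\le n^{-4}$.

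These imply (a-7) and

$$|(P_n-P)(r_\psi r_{\tilde\psi})|\le n^{-1/3}\chi(\psi)\chi(\tilde\psi)+Cn^{-4}|\psi|_*|\tilde\psi|_*. \tag{a-13}$$

Since $Pr_\psi=\int\psi$, we have the identity

$$\int u_g\psi=(P_n-P)r_\psi-P_n(r_\psi r_\delta)+P_n\frac{r_\psi r_\delta^2}{1+r_\delta}.$$

For every $g$, $(1+r_\delta)^{-1}\le e^{C(1+|y|)}$. By (a-12) and the law of large numbers for the fixed envelope, $r_\delta^2/(1+r_\delta)$ has $L_2(P_n)$ norm at most $C\chi(\delta)^{3/2}$. The Cauchy–Schwarz inequality and (a-13) now give (a-8).

Similarly $P_nr_\delta^4\le C\chi(\delta)^2$. So for a large constant $M$, we have $P_n(r_\delta^21_{\{r_\delta>M\}})\le\chi(\delta)^2/4$. Combine this with (a-7), (a-13) and

$$\log(1+r)\le r-\frac{r^2}{2(1+M)}1_{\{r\le M\}}$$

to obtain (a-9).

The ratio $f(y|x)/Kg(y)$ is at least $e^{-C(1+|y|)}$ for $x\in[-1,1]$. Its modulus is at most $e^{C(1+|y|)}$ for complex $|x|\le2$. The law of large numbers gives (a-10).

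Finally, take the first singular value $\tau\le n^{-1/2}$. It lies in the stated range by Lemma 1. We have $Pr_{\phi_n}=\langle\phi_n,g_0\rangle_*=O(\tau^2)$, so $r_{\phi_n}$ has variance $(1+o(1))\tau^2$. The truncation above gives $\|r_{\phi_n}\|_{L_4(P)}\le n^{o(1)}\tau$. By Lyapunov's theorem, $\sqrt n\,(P_n-P)r_{\phi_n}/\tau$ is asymptotically standard normal. This proves the last assertion. □

On $\mathcal E_n$, (a-7) and (a-8) imply

$$\Big|\int u_g\psi\Big|\le C\{\chi(\delta)+\kappa\}\chi(\psi)+Cn^{-4}|\psi|_*,\qquad \|u_g\|_{C^k}\le C_k\{\chi(\delta)+\kappa\}. \tag{a-14}$$

The last lemma builds test functions that the data can hardly detect but that have prescribed boundary behavior. Fix an integer $W\ge0$. Call $v$ *admissible of size* $\varepsilon$ if

$$g_0G_mv\perp\Pi_{m+W},\qquad \|v\|_\infty\le C\varepsilon m^{-1/2},\qquad \|v\|_{\mathcal H}\le C\varepsilon m^2,\qquad [v^{(4)}]_m\le C\varepsilon m^{7/2}.$$

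**Lemma 3.** *The following hold for large $m$.*

*(a) Any prescribed values with $|v''(\pm1)|\le\varepsilon m^3$ and $|v'''(\pm1)|\le\varepsilon m^5$ are attained by an admissible function of size $\varepsilon$.*

*(b) There is an admissible function of size 1 that satisfies (2.3) and has*

$$v'(1)\to2,\qquad m^2v(1)\to12,\qquad v'(-1)\to0,\qquad m^2v(-1)\to0.$$

*Proof.* Put $N=m+W+1$ and $a=1/(g_0G_m)$. We take $v=a\sum_{j=0}^5c_jL_{N+j}$, and define

$$M_r^\pm=a(\pm1)\sum_j(\pm1)^{N+j}c_jj^r.$$

The number $L_k^{(i)}(1)$ is a polynomial in $k$ of degree $2i$ with leading coefficient $1/(2^ii!)$. Leibniz's rule therefore gives, for $0\le i\le3$,

$$(\pm1)^iv^{(i)}(\pm1)=\frac{N^{2i}}{2^ii!}\sum_{r=0}^{2i}\Big\{\binom{2i}r+O(m^{-1})\Big\}\frac{M_r^\pm}{N^r}, \tag{a-15}$$

where the $O$ terms do not depend on the $c_j$.

For (a), take $c_4=c_5=0$. By Hermite interpolation of the polynomial $\sum c_jz^j$ at $z=\pm1$, the numbers $M_0^\pm,M_1^\pm$ are coordinates for the $c_j$, with uniformly equivalent norms. In the unknowns $(NM_0^\pm,M_1^\pm)$, the system for $8N^{-3}v''(\pm1)$ and $\pm48N^{-5}v'''(\pm1)$ tends to two copies of the invertible matrix

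$$\begin{pmatrix}1&4\\1&6\end{pmatrix}.$$

So the unknowns exist and are $O(\varepsilon)$.

For (b), use all six coefficients, with coordinates $M_0^\pm,M_1^\pm,M_2^\pm$. Fix $M_2^+=1$ and $M_2^-=0$. In the unknowns $(N^2M_0^\pm,NM_1^\pm)$, conditions (2.3) have the same limiting matrix, and the limiting right side is $-(6,15)M_2^\pm$. The solution tends to $(12,-9/2)M_2^\pm$. Now (a-15) gives the four limits.

In both cases $c_j=O(\varepsilon)$ and $\sum(\pm1)^jc_j=O(\varepsilon/m)$, with $\varepsilon=1$ in (b). So $v/a$ is a combination of differences $L_{k+2}-L_k$ with coefficients $O(\varepsilon)$, and of polynomials $L_k$ with coefficients $O(\varepsilon/m)$, where $k=m+O(1)$.

We have $\|L_k\|_\infty=1$ and $\|L_{k+2}-L_k\|_\infty\le Ck^{-1/2}$ (Szegő, 1975, Section 7.33). Also $(L_{k+2}-L_k)'=(2k+3)L_{k+1}$. Iterating this identity shows that the coefficient of $L_r$ in $L_k^{(i)}$ lies between $0$ and $(2r+1)\{2k(k-r)\}^{i-1}$. Hence

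$$d_{k-j}(L_k^{(i)})\le C(kj)^{i-1/2},\qquad 1\le i\le4,\ j\ge1. \tag{a-16}$$

In particular $\|L_k'\|\le Ck$ and $\|L_k''\|\le Ck^3$. These bounds and (a-4) prove admissibility. □

From now on we work on $\mathcal E_n$ with $n$ large.

### Proof of Theorem 1

Let $g=e^\eta$ be a fixed point for some $\lambda>0$. Put $\delta=g-g_0$, $\Delta=\eta-\eta_0$ and $u=u_g$. We may assume $\|\delta\|\le\ell^{-\nu/2}$, since otherwise there is nothing to prove. All estimates below are uniform over such $g$ and $\lambda$.

Put $\bar\chi=\chi(\delta)+\kappa$, and let $m$ be the largest integer with $s_m\ge m^6\bar\chi$. Since $n^{-1/2}\le\bar\chi\le C\ell^{-7/2}$, Lemma 1(i) gives

$$m\to\infty,\qquad m\le(1+o(1))\ell,\qquad s_m\le m^7\bar\chi,\qquad \|\delta\|\le Cm^{-\nu/2}.$$

Take $\alpha=4$, $W=70$ and $G=G_m$.

*Step 1: $u/G$ is nearly a polynomial.* We first show that

$$\|u\|\ge m^{-4}\bar\chi^2. \tag{a-17}$$

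If $\chi(\delta)\ge4\kappa$, then (a-7) and (a-8) give $-\int u\delta\ge\chi(\delta)^2/2$. This proves (a-17), because $\|\delta\|\le1$.

If $\chi(\delta)<4\kappa$, then $m\sim\ell$. Apply (a-8) to $\phi_n$ and use $\langle\delta,\phi_n\rangle_*=\tau^2\int\delta\phi_n$. This gives

$$\|u\|\ge\frac{\tau}{\ell\sqrt n}-\tau^2\|\delta\|-C(n^{-1/3}+\kappa^{1/2})\kappa\tau-Cn^{-4}\ge\frac{c}{n\ell^{3/2}}\ge c\,\ell^{-7/2}\bar\chi^2.$$

So (a-17) holds in both cases.

For a unit vector $\psi\perp\Pi_{m+W}$, (a-14) and Lemma 1(ii) give

$$\Big|\int u\psi/G\Big|\le C\bar\chi s_mm^{-35}+Cn^{-4}\le Cm^{-24}\|u\|.$$

With $U=\|u\|/(2\lambda)$, we can therefore write

$$\frac u{2\lambda}=Gq+\rho,\qquad q\in\Pi_{m+W},\quad\|q\|\asymp U,\quad\|\rho\|\le m^{-20}U.$$

*Step 2: $\Delta$ is uniformly small.* Take $v=q$ in (2.2). By (a-1), and because $m\|\delta\|\to0$,

$$\int\eta''q''=\int gq(Gq+\rho)\ge c\|q\|^2-C\|q\|_\infty(\|\delta\|\|q\|+\|\rho\|)\ge cU^2.$$

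Using (a-1) again, we get

$$U\le Cm^4\|\eta''\|. \tag{a-18}$$

Next, $\|\eta^{(4)}\|_1\le\|g\|U\le CU$. By (2.3),

$$\|\eta''\|^2=\int\eta\,\eta^{(4)}\le C(1+\|\Delta\|_\infty)U.$$

Hence $U\le Cm^8(1+\|\Delta\|_\infty)$.

The set $\{|\Delta|>1/m\}$ has measure at most $Cm^2\|\delta\|^2\le Cm^{-5}$. The second inequality in (a-3), with $h=m^{-3}$, gives $\|\Delta\|_\infty\le Cm^{-1}(1+\|\Delta\|_\infty)$. Consequently

$$\|\Delta\|_\infty\le C/m,\qquad \|\Delta\|\le C\|\delta\|,\qquad \|\rho\|\le Cm^{-12}.$$

*Step 3: the penalty is bounded.* Put $\delta^\flat=G^{-1}\sum_{k\le m+W}(\int G\delta p_k)p_k$. Apply Lemma 1(iii) to $v=G\sum_{k\le m+W}\pm p_k$, which has $[v]_m\le C$ for every choice of signs. This gives

$$\sum_{k\le m+W}\Big|\int G\delta p_k\Big|\le C(\|\delta\|+m^{-6})\le Cm^{-7/2}.$$

By (a-16), $\|\delta^\flat\|_{\mathcal H}\le C$. Also $\|\delta^\flat\|_\infty\le Cm^{-3}$.

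Take $v=(\delta-\delta^\flat)/g$ in (2.2). Since $G(\delta-\delta^\flat)\perp q$,

$$\int\eta''v''=\int\rho(\delta-\delta^\flat)=O(1).$$

We have $\delta/g=1-e^{-\Delta}$, so (a-2) gives $\|v-\Delta\|_{\mathcal H}\le C+o(1)\|\Delta\|_{\mathcal H}$. Also $\|\Delta\|_{\mathcal H}\le C(1+\|\eta''\|)$. Thus

$$\|\eta''\|^2\le C+C\|\eta''\|+o(1)\|\eta''\|^2.$$

So $\|\eta''\|\le C$. By (a-18) and (a-2), it follows that $U\le Cm^4$ and $\|\Delta\|_\infty\le C\|\delta\|^{3/4}$.

*Step 4: the boundary terms.* By reflection, assume that the nonzero derivative defining $\nu$ occurs at $+1$. Take $v$ from Lemma 3(b). Since $g_0Gv\perp q$, equation (2.2) gives

$$\Big|\int\eta''v''\Big|=\Big|\int\rho g_0v+\int\frac u{2\lambda}\delta v\Big|\le Cm^{-12}+Cm^{7/2}\|\delta\|.$$

Split $\eta=\eta_0+\delta/g_0+(\Delta-\delta/g_0)$ and estimate the three contributions to $\int\eta''v''$.

For the first, integrate by parts. Orthogonality and the smoothness of $\eta_0^{(4)}/(g_0G)$ give

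$$\int\eta_0''v''=\big[\eta_0''v'-\eta_0'''v\big]_{-1}^1+O(m^{-4}).$$

By Lemma 3(b), this has modulus at least $cm^{(7-\nu)/2}$.

For the second, use that $v$ satisfies (2.3), and then Lemma 1(iii):

$$\Big|\int(\delta/g_0)''v''\Big|=\Big|\int\delta\, v^{(4)}/g_0\Big|\le Cm^{7/2}(\|\delta\|+m^{-6}).$$

By (a-2), the third is at most $C\|\Delta\|_\infty\|v\|_{\mathcal H}\le Cm^{2-3\nu/8}$.

Altogether,

$$cm^{(7-\nu)/2}\le Cm^{7/2}\|\delta\|+Cm^{2-3\nu/8}+Cm^{-5/2}.$$

For $\nu=7$ and for $\nu=11$, the last two terms are of smaller order than the left side. Hence $\|\delta\|\ge cm^{-\nu/2}\ge c\ell^{-\nu/2}$. □

### Proof of Theorem 2

*Step 1: existence and consistency.* By (a-9), every density $g=e^\eta$ with $l_p(\eta)\ge l_p(\eta_0)$ has $J(\eta)\le C$ and $\chi(g-g_0)^2\le C\lambda$. By (a-11), any sequence of such densities converges weakly to $g_0$ as $n\to\infty$.

The oscillation of $\eta'$ is at most $\sqrt{2J(\eta)}$. If $|\eta'(0)|$ were unbounded along such a sequence, a subsequence of the densities would concentrate at an endpoint. So these $\eta$ are bounded in $\mathcal H$, and by compact embedding they converge uniformly to $\eta_0$. Since $l_p$ is weakly upper semicontinuous, a maximizer exists.

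Let $g$ be any maximizer, and put $\delta=g-g_0$ and $w=\delta/g_0$. Use the test function $vg_0/g$ in (2.2). Since $\|\eta''\|\le C$ and $\|w\|_\infty=o(1)$, (a-2) gives

$$\int(\eta_0+w)''v''=\frac1{2\lambda}\int u_gg_0v+O(\mathcal N(v,w)),\qquad v\in\mathcal H. \tag{a-19}$$

*Step 2: correcting the boundary values.* Let $m$ be the largest integer with $s_m^2\ge\lambda m^4$. Then $m\sim\gamma\ell$ and $s_m^2\le C\lambda m^5$. Put $\varepsilon=1$, $m^{-2}$ or $m^{-\alpha}$ according as $\nu=7$, $11$ or $\infty$.

By Lemma 3(a) with $W=0$, there is an admissible $w^*$ of size $C\varepsilon m^{-3}$ such that $\eta_0+w^*$ satisfies (2.3). Lemma 1(ii) and (a-4) give

$$\chi(g_0w^*)^2\le C\lambda\varepsilon^2m^{-3},\qquad \big[(\eta_0+w^*)^{(4)}/g_0\big]_m\le C\varepsilon m^{1/2}.$$

*Step 3: an energy estimate.* Put $v=w-w^*$, $\psi=g_0v$ and $X^2=\|v''\|^2+\chi(\psi)^2/\lambda$. Lemma 1(iii) and (a-2) give

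$$\|\psi\|+\chi(\psi)/s_m\le Cm^{-2}X,\qquad \|v\|_{\mathcal H}\le CX,\qquad\|v\|_\infty\le Cm^{-3/2}X.$$

Hence $\mathcal N(v,w)\le Cm^{-3/2}X^2+C\varepsilon m^{-5/2}X$.

Integration by parts and Lemma 1(iii) give

$$\Big|\int(\eta_0+w^*)''v''\Big|\le C\varepsilon m^{-3/2}X.$$

Since $\delta=\psi+g_0w^*$ and $\chi(\delta)\to0$, (a-7) and (a-8) give

$$\int u_g\psi\le-\tfrac12\chi(\psi)^2+C\chi(g_0w^*)^2+C\kappa^2.$$

Insert these three estimates in (a-19). The ratio $\kappa^2/\lambda$ is smaller than every power of $1/m$, so

$$X^2\le C\varepsilon^2m^{-3}+C\varepsilon m^{-3/2}X+Cm^{-3/2}X^2.$$

Thus $X\le C\varepsilon m^{-3/2}$, and $\|\delta\|\le\|\psi\|+\|g_0w^*\|\le C\varepsilon m^{-7/2}$. Since $\alpha\ge4$ is arbitrary, this proves all three cases. □

### Proof of Theorem 3

Put $B=A+12$ and $\theta=(\log n)^{-2B-2}$. In the stated range, $\lambda t\le\theta$ and $\kappa^2t\le\theta$. For positive functions define

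$$D(a,b)=\int\{a\log(a/b)-a+b\}\ \ge\ \|\sqrt a-\sqrt b\|^2.$$

Write $u_s=u_{g^{(s)}}$, $\delta_s=g^{(s)}-g_0$ and $a_s=\chi(\delta_s)+\kappa$. We separate the accumulated E-steps from the effect of the penalty by setting

$$\zeta_s=-\log2+\sum_{i<s}\log(1+u_i),\qquad \xi_s=\eta^{(s)}-\zeta_s.$$

Then $\xi_0=0$ and $g^{(s-1)}(1+u_{s-1})=e^{\zeta_s+\xi_{s-1}}$.

Let $t\ge2$ be in the stated range, and assume for now that

$$\|\zeta_s\|_{C^2}\le M\qquad\text{for all }s\le t. \tag{a-20}$$

Step 4 proves this by induction for a suitable constant $M$. Only constants with the subscript $M$ depend on $M$, and $n$ is taken large in terms of $M$.

*Step 1: a sample version of the EM inequality.* The function $\tilde g=g_0(1+u_{g_0})$ is a density. For fixed $x$, the ratio $(1+u_g)/(1+u_{g_0})$ is a weighted mean of the numbers $h_0(y_i)/Kg(y_i)$, with weights proportional to $f(y_i|x)/h_0(y_i)$. Apply Jensen's inequality and integrate against $\tilde g$. Since $\int\tilde g\log(1+u_{g_0})=D(\tilde g,g_0)\ge0$, we obtain

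$$\int\tilde g\log(1+u_g)\ge l(g_0)-l(g). \tag{a-21}$$

Put $V_s=\int g_0(\eta_0-\zeta_s)$. By (a-10) and (a-14), replacing $\tilde g$ by $g_0$ in (a-21), with $g=g^{(s)}$, costs at most $C\kappa a_s$. So (a-9) gives

$$V_{s+1}\le V_s-c_0a_s^2+C_0\kappa^2. \tag{a-22}$$

*Step 2: the penalty has had little effect.* Let $S_s=D(e^{\xi_s},1)$. We prove by induction on $s\le t$ that

$$S_s+c_M\lambda\sum_{i\le s}\|\xi_i''\|^2\le C_M\lambda s. \tag{a-23}$$

Test the Euler equation of (2.1) with $e^{-\zeta_s}\xi_s$. Convexity of $x\log x$ and interpolation of $\|\xi_s'\|$ give

$$\begin{aligned}S_s-S_{s-1}&\le\int(e^{\xi_s}-e^{\xi_{s-1}})\xi_s=-2\lambda\int(\zeta_s+\xi_s)''(e^{-\zeta_s}\xi_s)''\\&\le-2c_M\lambda\|\xi_s''\|^2+C_M\lambda(1+\|\xi_s\|^2).\end{aligned} \tag{a-24}$$

Comparing the maximizer $\eta^{(s)}$ of (2.1) with the competitor $\zeta_s$ gives

$$D(e^{\zeta_s+\xi_{s-1}},e^{\zeta_s+\xi_s})\le D(e^{\zeta_s+\xi_{s-1}},e^{\zeta_s})+\lambda J(\zeta_s)\le C_M(S_{s-1}+\lambda).$$

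By the induction hypothesis and the triangle inequality, $\|e^{\xi_s/2}-1\|^2\le C_M\lambda s$. So $\{|\xi_s|>1\}$ has measure at most $C_M\lambda s$, and (a-3) gives

$$\|\xi_s\|_\infty\le C+C_M(\lambda s)^{3/2}\|\xi_s''\|. \tag{a-25}$$

The first constant here is absolute. Since $\lambda s\le\theta\to0$, the contribution of the second term to (a-24) is absorbed by the negative term there. This proves (a-23).

Because $l_p$ is nondecreasing along the iteration,

$$\lambda sJ(\eta^{(s)})\le s\{l(g^{(s)})-l(g_0)\}+\sum_{i<s}\{l(g_0)-l(g^{(i)})\}+\lambda\sum_{i<s}J(\eta^{(i)}).$$

The first term is at most $C\theta$ by (a-9). The second is at most $\int\tilde g(\zeta_s-\zeta_0)\le C_M$ by (a-21). The third is at most $C_M\theta$ by (a-20) and (a-23).

Hence $\|\xi_s''\|\le C_M(\lambda s)^{-1/2}$, and (a-25) shows that $\xi_s$ is uniformly bounded. Therefore

$$\|g^{(s)}-e^{\zeta_s}\|^2\le C_MS_s\le C_M\theta,\qquad s\le t. \tag{a-26}$$

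*Step 3: decay of the divergence.* By (a-26),

$$|V_s-D(g_0,e^{\zeta_s})|\le C_M\sqrt\theta. \tag{a-27}$$

In particular $V_t\ge-1$, so (a-22) gives $\sum_{i<t}a_i^2\le C$. Write

$$\zeta_s-\eta_0=\sum_{i<s}u_i+Y_s,\qquad Y_s=-\log2-\eta_0+\sum_{i<s}\{\log(1+u_i)-u_i\}.$$

By (a-10) and (a-14), the $i$th summand of $Y_s$ has $C^k$ norm at most $C_ka_i^2$. Thus $\|Y_s\|_{C^k}\le C_k$ for every $k$, with constants that do not depend on $M$.

By (a-26) and $D(e^{\zeta_s},g_0)\ge0$, we have $\int g^{(s)}(\zeta_s-\eta_0)\ge-C_M\sqrt\theta$. Hence

$$V_s\le\sum_{i<s}\int\delta_su_i+\int\delta_sY_s+C_M\sqrt\theta.$$

By (a-14), the sum is at most $Ca_s\sum_{i<s}a_i+Cn^{-3}$.

To bound the next term, approximate $Y_s$ uniformly within $C(\log t)^{-B}$ by a polynomial $q$ of degree $k=\lceil\sqrt{\log t}\rceil$. Since $q$ is bounded on $[-1,1]$, its monomial coefficients are at most $C^{k+1}$. So (a-11) gives

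$$\Big|\int\delta_sq\Big|\le C^{k+1}\sqrt{k!}\,a_s\le Ct^{1/4}a_s.$$

Put $Z_s=t^{1/4}+\sum_{i<s}a_i$. Since $C_M\sqrt\theta\le(\log t)^{-B}$ for large $n$, we have shown that

$$V_s\le C_1a_sZ_s+\omega,\qquad\omega=C_2(\log t)^{-B},\qquad s\le t.$$

The sequence $\bar V_s=V_s-C_0\kappa^2s$ is nonincreasing by (a-22). Suppose that $\bar V_t\ge2\omega$. Then $2\omega\le\bar V_s\le2C_1a_sZ_s$ for every $s\le t$. For $s<t$ it follows that

$$\log\frac{\bar V_{s+1}}{\bar V_s}\le-\frac{c_0a_s^2}{\bar V_s}\le-c\frac{a_s}{Z_s}\le-c\log\frac{Z_{s+1}}{Z_s},\qquad Z_{s+1}^2-Z_s^2\ge\frac{2\omega}{C_1}.$$

Summing both inequalities gives

$$\bar V_t\le V_0\Big(\frac{t^{1/4}}{\sqrt{2t\omega/C_1}}\Big)^c\le C(\log t)^{-B}.$$

If $\bar V_t<2\omega$, the final bound is immediate. With (a-27), we conclude that $D(g_0,e^{\zeta_t})\le C(\log t)^{-B}$.

*Step 4: closing the induction.* Since $e^x-1-x\ge c\min(|x|,x^2)$, Step 3 gives $\|\zeta_t-\eta_0\|_1\le C(\log t)^{-B/2}$.

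Now take $k=\lceil4\log t\rceil$. By (a-10), $\sum_{i<t}u_i$ is within $Ctk^22^{-k}$ of its Taylor polynomial of degree $k$ in $C^2[-1,1]$. By Jackson's theorem, $Y_t$ is within $Ck^{-B}$ of $\Pi_k$ in the same norm. The last inequality in (a-1) therefore gives

$$\|\zeta_t-\eta_0\|_{C^2}\le C(\log t)^{6-B/2}=C(\log t)^{-A/2}, \tag{a-28}$$

with $C$ independent of $M$.

By (a-10) and (a-14), $\|\zeta_{s+1}-\zeta_s\|_{C^2}\le C$ for every $s$. So if $M$ is large enough, (a-20) holds at $t=2$, and by (a-28) its validity at $t$ implies its validity at $t+1$. Hence (a-26) and (a-28) hold throughout the stated range, and together they prove the theorem. □

### Proof of Corollary 1

Theorem 1 gives $\|\hat g-g_0\|\ge c(\log n)^{-11/2}$ for all fixed points. Part (a) follows from Theorem 3 with $2A+12$ in place of $A$.

For (b), apply Theorem 3 with $A=12$ at $t=\lfloor\lambda^{-1}(\log n)^{-52}\rfloor$. Then $\|g^{(t)}-g_0\|\le C(\log n)^{-6}$, which is less than $\frac12\|\hat g-g_0\|$ for large $n$. So $\|g^{(t)}-\hat g\|>\frac12\|\hat g-g_0\|$, and therefore $t_0\geq t+1$. □

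## References

Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform, Part I. *Communications on Pure and Applied Mathematics 14*, 187–214.

Csiszár, I. and G. Tusnády (1984). Information geometry and alternating minimization procedures. *Statistics and Decisions, Supplement 1*, 205–237.

DeVore, R. A. and G. G. Lorentz (1993). *Constructive Approximation.* Springer.

Engl, H. W., M. Hanke, and A. Neubauer (1996). *Regularization of Inverse Problems.* Kluwer.

Janson, S. (1997). *Gaussian Hilbert Spaces.* Cambridge University Press.

Jia, Z., Y. Polyanskiy, and Y. Wu (2023). Entropic characterization of optimal rates for learning Gaussian mixtures. *Proceedings of the 36th Conference on Learning Theory.*

Kent, D. and D. Ruppert (2023). Smoothness-penalized deconvolution (SPeD) of a density estimate. arXiv:2205.09800.

Laird, N. M. and T. A. Louis (1991). Smoothing the non-parametric estimate of a prior distribution by roughening. *Computational Statistics and Data Analysis 12*, 27–38.

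Liu, L., M. Levine, and Y. Zhu (2007). A functional EM algorithm for mixing density estimation via nonparametric penalized likelihood maximization. Technical Report 07-07, Department of Statistics, Purdue University. Journal version: *Journal of Computational and Graphical Statistics 18* (2009).

Madrid-Padilla, O.-H., N. G. Polson, and J. Scott (2018). A deconvolution path for mixtures. *Electronic Journal of Statistics 12*. arXiv:1511.06750.

Meister, A. (2007). Deconvolving compactly supported densities. *Mathematical Methods of Statistics 16*, 63–76.

Rebafka, T. and F. Roueff (2010). Nonparametric estimation of the mixing density using polynomials. arXiv:1002.4516.

Resmerita, E., H. W. Engl, and A. N. Iusem (2007). The expectation-maximization algorithm for ill-posed integral equations: a convergence analysis. *Inverse Problems 23*, 2575–2588.

Rice, J. and M. Rosenblatt (1983). Smoothing splines: regression, derivatives and deconvolution. *The Annals of Statistics 11*, 141–156.

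Szegő, G. (1975). *Orthogonal Polynomials* (4th ed.). American Mathematical Society.

Vardi, Y., L. A. Shepp, and L. Kaufman (1985). A statistical model for positron emission tomography. *Journal of the American Statistical Association 80*, 8–20.

Wu, Y. and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *The Annals of Statistics 48*, 1981–2007.
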